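\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{fact}[prop]{Fact}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\by}[1]{\stackrel{#1}{\longrightarrow}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\den}[1]{\|#1\|}
\newcommand{\res}{\mathbin{\upharpoonright}}
\newcommand{\ptt}{\mathtt{tt}}
\newcommand{\pff}{\mathtt{ff}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{A Simpler Proof of Soundness and Completeness for the\\
Proof System with Names for Modal Mu-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tableau system of Jungteerapanich and Stirling obtains finite proofs in
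modal mu-calculus by naming the unfoldings of greatest fixpoints. We give a
short, self-contained proof of Stirling's theorem that a closed guarded formula
in positive normal form is valid exactly when it has a proof tree in this
system. Completeness comes from the longest common prefix of the annotations on
a cycle. Soundness comes from an explicit rank for each name, computed from one
sequent and one state. No automata, infinite games or infinite proofs are used.
\end{abstract}

\section{Introduction}

Unfolding a fixpoint need not make a formula simpler, so a search for a proof
may return to a goal that it has already met. A proof system for a fixpoint
logic has to say which of these returns are acceptable. For modal mu-calculus
\cite{Koz83}, Jungteerapanich \cite{Ju09} gave an answer in a tableau method for
satisfiability, and Stirling \cite{St13} recast it as a proof system for
validity. Formulas are annotated with sequences of names, and a return is
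acceptable if some name lasts through the loop and is reset on the way.

We reprove the main theorem of \cite{St13}, that this system is sound and
complete for closed guarded formulas in positive normal form. The system is
unchanged: it has the same finite supply of names, structural rules take
priority, and a branch ends at its first repeated sequent. Two observations do
the work. For completeness, follow a formula round a cycle whose outermost
unfolding is of a greatest fixpoint, and take the longest prefix shared by all
its annotations. The last name of that prefix must be reset. For soundness,
rank a name by the largest pair (signature, annotation length) among the
formulas that carry it, both cut off at the variable it names. Along a suitable
falsified branch this rank never rises, and resetting the name lowers it.

Section~\ref{secmodal} recalls the logic and proves the one property of
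signatures that we need. Section~\ref{secproof} discusses earlier proofs and
what we take from them. Section~\ref{secnames} gives the system and proves the
theorem.

\section{Modal Mu-calculus}
\label{secmodal}

With $P$ ranging over atomic propositions, $a$ over actions and $X$ over
variables, the formulas are
\[
\phi ::= \ptt \mid \pff \mid P \mid \neg P \mid X \mid \phi\vee\phi \mid
\phi\wedge\phi \mid \dia{a}\phi \mid [a]\phi \mid \mu X.\phi \mid \nu X.\phi .
\]
Such a formula is in \emph{positive normal form} if no variable is bound twice.
It is \emph{guarded} if, in each subformula $\sigma X.\psi$ with
$\sigma\in\{\mu,\nu\}$, the variable $X$ occurs in $\psi$ only under modal
operators.

A \emph{structure} consists of a set $\St$ of states, a relation $\by{a}$ on
$\St$ for each action and a subset of $\St$ for each atomic proposition. Given a
valuation $\V$ of the variables, a formula denotes a set
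$\den{\phi}_\V\subseteq\St$. The boolean and modal clauses are the usual ones,
and $\mu X.\psi$ and $\nu X.\psi$ denote the least and greatest fixpoints of the
monotone map $U\mapsto\den{\psi}_{\V[X:=U]}$. For closed $\phi$ we write
$s\models\phi$ if $s\in\den{\phi}$, and $\models\phi$ if this holds at all
states of all structures.

The \emph{approximants} of a monotone map $f$ on $2^\St$ are $f^0=\St$ and
$f^\xi=\bigcap_{\eta<\xi}f(f^\eta)$ for ordinals $\xi>0$. They all contain the
greatest fixpoint of $f$, and $f^\kappa$ equals it when $\kappa$ is an infinite
cardinal larger than $|\St|$.

From now on $\gamma$ is a closed guarded formula in positive normal form. Fix
any listing $\sigma_1X_1.\psi_1,\ldots,\sigma_mX_m.\psi_m$ of its fixpoint
subformulas in which each comes before those inside it. We call $X_j$ a
\emph{$\mu$-variable} or a \emph{$\nu$-variable} according to $\sigma_j$. The
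free variables of $\sigma_jX_j.\psi_j$ are among $X_1,\ldots,X_{j-1}$.
Recursively, let $F_j$ be the closed formula obtained by substituting
$F_1,\ldots,F_{j-1}$ for them.

As in the examples of \cite{St13}, we let $X_j$ abbreviate $F_j$. In detail, for
a subformula $\chi$ of $\gamma$, let $\chi^\circ$ be $\chi$ with each maximal
fixpoint subformula replaced by its variable. Let $\Cl$ be the set of these
$\chi^\circ$, and put $\delta_j=\psi_j^\circ$. A member $\phi$ of $\Cl$ stands
for the closed formula obtained by substituting each $F_j$ for $X_j$, and
$s\models\phi$ refers to that formula. Distinct members stand for distinct
formulas, $\gamma^\circ$ stands for $\gamma$, and $\delta_j$ stands for the
unfolding of $F_j$.

The following \emph{signatures} are due to Streett and Emerson \cite{SE89}.
Throughout the paper tuples are compared lexicographically, and $\sig_i$ denotes
the first $i$ entries of $\sig$.

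\begin{prop}
\label{sig}
In any structure one can assign an $m$-tuple of ordinals $\sig(s,\phi)$ to each
state $s$ and $\phi\in\Cl$ with $s\not\models\phi$, so that the following hold.
\begin{enumerate}
\item If $\phi$ is a disjunction (conjunction), then for each disjunct (some
conjunct) $\psi$ we have $s\not\models\psi$ and $\sig(s,\psi)\le\sig(s,\phi)$.
\item If $\phi$ is $\dia{a}\psi$ (is $[a]\psi$), then for each (some) $t$ with
$s\by{a}t$ we have $t\not\models\psi$ and $\sig(t,\psi)\le\sig(s,\phi)$.
\item If $\phi$ is $X_j$, then $\sig_i(s,\delta_j)\le\sig_i(s,X_j)$ for $i<j$.
If also $X_j$ is a $\nu$-variable, then $\sig_j(s,\delta_j)<\sig_j(s,X_j)$.
\end{enumerate}
Dually, the pairs with $s\models\phi$ have signatures with the same properties
after exchanging $\not\models$ with $\models$, $\vee$ with $\wedge$, $\dia{a}$
with $[a]$, and $\nu$ with $\mu$.
\end{prop}

\begin{proof}
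For an $m$-tuple $\alpha$ of ordinals at most $\kappa$, define $\V_\alpha(X_j)$
by recursion on $j$. Put $f_j(U)=\den{\psi_j}_{\V_\alpha[X_j:=U]}$, a map that
depends only on $\alpha_1,\ldots,\alpha_{j-1}$. Let $\V_\alpha(X_j)$ be the
least fixpoint of $f_j$ if $\sigma_j=\mu$, and $f_j^{\alpha_j}$ if
$\sigma_j=\nu$. By monotonicity $\V_\alpha(X_j)\supseteq\den{F_j}$, with
equality when $\alpha=(\kappa,\ldots,\kappa)$. So $s\not\models\phi$ iff
$s\notin\den{\phi}_{\V_\alpha}$ for some $\alpha$. Let $\sig(s,\phi)$ be the
least such $\alpha$. Parts 1 and 2 follow from the boolean and modal clauses at
$\V_\alpha$.

For part 3 let $\alpha=\sig(s,X_j)$. If $\sigma_j=\mu$ put $\eta=\alpha_j$.
Otherwise choose $\eta<\alpha_j$ with $s\notin f_j(f_j^\eta)$. In both cases
$s\notin\den{\psi_j}_{\V_\beta}$ for
$\beta=(\alpha_1,\ldots,\alpha_{j-1},\eta,\kappa,\ldots,\kappa)$. Each maximal
fixpoint subformula $\sigma_kX_k.\psi_k$ of $\psi_j$ has $k>j$, so under
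$\V_\beta$ it denotes $\V_\beta(X_k)$. Hence $s\notin\den{\delta_j}_{\V_\beta}$
and $\sig(s,\delta_j)\le\beta$, as required. For the dual statement, apply the
result to the positive normal form of $\neg\gamma$.
\end{proof}

\section{Proof Systems}
\label{secproof}

Niwi\'nski and Walukiewicz \cite{NW96} studied tableaux without names. In terms
of validity, their proofs are possibly infinite trees in which every infinite
branch carries a sequence of formulas dominated by a greatest fixpoint. Names
can be seen as a way of checking this condition by Safra's determinisation
\cite{Saf88}, and much later work reaches annotated systems by this route.
Enqvist \cite{Enq20} treats a hybrid version of Stirling's system through an
infinite proof system, determinacy of infinite games and Rabin's basis theorem.
Leigh and Wehr \cite{LW23} derive reset systems from general trace conditions
using automata. Dekker, Kloibhofer, Marti and Venema \cite{DKMV23} obtain a
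related system from the theorem of \cite{NW96} and a determinisation of their
own. These methods apply widely, but a full proof along these lines includes
both the theory of infinite proofs and the passage to annotations.

The closest arguments to ours are the direct ones in \cite{Ju09,St13}, and we
keep their outline. A failed search with back edges becomes a countermodel, and
soundness follows a falsified branch while minimising a lexicographic measure.
The differences are in the treatment of names.

For completeness, the essential point is that a sequence of formulas dominated
by a greatest fixpoint forces a lasting name to be reset. The difficulty is that
thinning can replace one annotation by another. The point is asserted in
\cite{St13} without a discussion of thinning. The corresponding argument for
Safra's construction shows, level by level, that the position of an infinite run
in the Safra tree stabilises. We use a finite counterpart of that argument. On a
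cycle there is no limit to take, and the required name is read off a common
prefix. We also need neither the auxiliary countermodels for invalid sequents
used in \cite{St13}, nor the restriction of repeats to children of modal nodes
made in the proof there.

For soundness, \cite{St13} gives annotated formulas a second semantics, in which
names are interpreted by ordinals. The interpretation must keep the sequent
false, satisfy an ordering invariant, and be revised at unfoldings and resets.
We replace all of this by the single expression~(\ref{rank}) below, and formulas
keep their ordinary meaning. The resulting ranks are a progress measure in the
spirit of Klarlund and Kozen \cite{KK91}.

\section{Proof System with Names}
\label{secnames}

We recall the system of \cite{St13}. Each $\nu$-variable $X_i$ has its own list
of $l$ \emph{names}, where $l$ is the number of symbols in $\gamma$. These names
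have \emph{index} $i$. A \emph{sequent} $w\vdash\Gamma$ consists of a sequence
$w$ of distinct names and a set $\Gamma$ of annotated formulas $\phi^u$, where
$\phi\in\Cl$ and the \emph{annotation} $u$ is a subsequence of $w$. There are
finitely many sequents. A state \emph{falsifies} a sequent if it satisfies none
of its formulas.

\begin{defin}
\label{order}
The sequence $u\res X_i$ is $u$ without its names of index greater than $i$. The
\emph{key} of a name in $w$ is the pair (its index, its position in $w$). Let
$u,v$ be subsequences of $w$ with longest common prefix $p$. Then
$u\sqsubset_w v$ if $u$ continues after $p$ with a name $x$, and either $v=p$ or
$v$ continues with a name whose key is larger than that of $x$.
\end{defin}

Any two distinct annotations are comparable in this order. The rules are in
Figure~\ref{rules}. They are goal directed, with the \emph{premise} above the
line and the \emph{conclusions} below. The \emph{structural} rules Thin and
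Reset take priority over the others.

\begin{figure}[t]
\[
\mbox{Axioms:}\qquad w\vdash\Gamma,P^u,\neg P^v \qquad\qquad
w\vdash\Gamma,\ptt^u
\]
\[
\frac{w\vdash\Gamma,(\phi\vee\psi)^u}{w\vdash\Gamma,\phi^u,\psi^u}
\qquad
\frac{w\vdash\Gamma,(\phi\wedge\psi)^u}
     {w\vdash\Gamma,\phi^u\qquad w\vdash\Gamma,\psi^u}
\qquad
\frac{w\vdash\Gamma,\dia{a}\Sigma,([a]\psi)^u}{w'\vdash\Sigma,\psi^u}
\]
\[
\frac{w\vdash\Gamma,X_j^u}{w'\vdash\Gamma,\delta_j^{u\res X_j}}
\ \ \sigma_j=\mu
\qquad
\frac{w\vdash\Gamma,X_j^u}{w'z\vdash\Gamma,\delta_j^{(u\res X_j)z}}
\ \ \sigma_j=\nu,\ z\mbox{ the first name for $X_j$ not in $w$}
\]
\[
\mbox{Thin}\ \
\frac{w\vdash\Gamma,\phi^u,\phi^v}{w'\vdash\Gamma,\phi^u}\ \ u\sqsubset_w v
\qquad
\mbox{Reset}_z\ \
\frac{w\vdash\Gamma,\phi_1^{uzy_1u_1},\ldots,\phi_k^{uzy_ku_k}}
     {w'\vdash\Gamma,\phi_1^{uz},\ldots,\phi_k^{uz}}
\ \ z\mbox{ not in }\Gamma
\]
\caption{The rules. Here
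$\dia{a}\Sigma=\{(\dia{a}\phi)^v\mid\phi^v\in\Sigma\}$, which may be empty, and
$w'$ is $w$ without the names that no longer occur in an annotation. In
Reset$_z$, $k\ge1$ and $y_1,\ldots,y_k$ are names of the same index as $z$.}
\label{rules}
\end{figure}

\begin{defin}
In a tree of sequents, a node is a \emph{repeat} if a proper ancestor, its
\emph{companion}, has the same sequent. The repeat is \emph{successful} if, for
some name $z$, the path from the companion to the repeat has $z$ in every
sequent and includes an application of Reset$_z$. A \emph{proof tree} for
$\gamma$ is a tree built by the rules from $\vdash\gamma^\circ$, with empty
annotation, in which every repeat is a leaf and every leaf is an axiom or a
successful repeat.
\end{defin}

A finitely branching tree that stops at repeats is finite, as there are finitely
many sequents. Note also that a rule changes $w$ only by deleting names and
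appending a name not in $w$. So \emph{while a name is present, its position and
its key never increase}.

\begin{fact}
\label{names}
Let $w\vdash\Gamma$ be obtained from $\vdash\gamma^\circ$ by the rules.
\begin{enumerate}
\item Every name in $w$ occurs in an annotation, indices are non-decreasing
along each annotation, and any two annotations containing a name $z$ agree up
to $z$.
\item If no structural rule applies, each $\nu$-variable has a name not in $w$.
\end{enumerate}
\end{fact}

\begin{proof}
Part 1 is preserved by the rules: unused names are deleted, and each new
annotation is either a prefix of an old one, or a prefix $u\res X_j$ followed by
a fresh name of index $j$. For part 2, let $z$ in $w$ have index $j$. Since
Reset$_z$ does not apply, part 1 shows that $z$ is the last name of index $j$ in
some annotation. Since Thin does not apply, there are at most $|\Cl|$
annotations. Finally $|\Cl|<l$, because the binder $\nu X_j$ takes more than one
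symbol.
\end{proof}

In \cite{St13}, $u\sqsubset_w v$ is defined by two alternatives: $u$ and $v$
first differ at names for the same variable, that of $u$ being earlier in $w$;
or $v\res X_i$ is a proper prefix of $u\res X_i$ for some $\nu$-variable $X_i$.
As indices are non-decreasing, the second alternative says that $u$ continues
after $p$ with a name $x$ while $v$ stops or continues with a name of larger
index. So Definition~\ref{order} gives the same relation.

\begin{theorem}
Let $\gamma$ be a closed guarded formula in positive normal form. Then
$\models\gamma$ if, and only if, $\gamma$ has a proof tree.
\end{theorem}

\begin{proof}[Proof of completeness]
Suppose that $\gamma$ has no proof tree. We construct a finite countermodel.

\step{The failed search.}
Grow a tree from $\vdash\gamma^\circ$, stopping at axioms and repeats. At any
other node apply a structural rule if possible, and otherwise a rule for $\vee$,
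$\wedge$ or a variable, taking $\Gamma$ disjoint from the displayed formulas of
the premise. Fact~\ref{names} supplies any name that is needed. If none of these
rules applies, call the node \emph{modal}. It contains only literals, $\pff$,
diamonds and boxes. Give it an \emph{$a$-child} for each of its formulas
$([a]\psi)^u$, by the modal rule with $\Sigma$ as large as possible.

In this finite tree call a node \emph{good} if it is an axiom, a successful
repeat, a modal node with a good child, or a non-modal inner node whose children
are all good. Call it \emph{bad} otherwise. The root is bad, or else choosing
good children at modal nodes would give a proof tree. Starting at the root, keep
all children of each modal node and one bad child of each other inner node. Add
a \emph{back edge} from each remaining repeat to its companion. All nodes of the
resulting graph $G$ are bad, and each non-modal node has exactly one outgoing
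edge.

\step{The countermodel.}
Every cycle of $G$ contains a modal node. To see this, count the occurrences of
$\vee,\wedge,\mu,\nu$ outside modal operators in the unabbreviated formulas of a
sequent. The boolean rules lower this number, and by guardedness so do
unfoldings. Structural rules do not raise it and they shorten the sequent, while
back edges change nothing.

So from any node $n$ we reach a first modal node $n^*$, which is $n$ itself if
$n$ is modal. Take the modal nodes of $G$ as states. Put $s\by{a}n^*$ for each
$a$-child $n$ of $s$, and make $P$ true at $s$ just when $\neg P$ occurs in the
sequent of $s$. As $s$ is not an axiom, all its literals are false at $s$. We
claim that $r^*\not\models\gamma$, where $r$ is the root. Suppose otherwise.

\step{A cycle of true formulas.}
Call $(n,\phi^u)$ \emph{true} if $\phi^u$ occurs at $n$ and $n^*\models\phi$.
Give this pair the signature of $(n^*,\phi)$ from the dual part of
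Proposition~\ref{sig}. From each true pair we can step along an edge of $G$ to
another.
\begin{itemize}
\item If $n$ is modal, then $\phi$ is $[a]\psi$ or $\dia{a}\psi$. Go to $\psi^u$
at an $a$-child $n'$. For a box take its own child. For a diamond choose $n'$ so
that $(n')^*$ is the state given by the proposition.
\item If the rule at $n$ decomposes or unfolds $\phi^u$, go to the disjunct
given by the proposition, the conjunct kept in $G$, or the unfolding.
\item Otherwise stay with $\phi$. Its annotation is unchanged, unless Reset
shortens it or Thin deletes this copy, in which case go to the copy that Thin
retains.
\end{itemize}
In the last two cases the state $n^*$ stays the same. Only a step that unfolds
the formula being followed can raise the signature.

There is a true pair at $r$ and there are finitely many pairs, so these steps
lead to a cycle $C$ of true pairs. At a modal node the formula, as a member of
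$\Cl$, gets shorter. So some step of $C$ unfolds the formula being followed. Let
$i$ be least such that $X_i$ is unfolded in this way. If $X_i$ were a
$\mu$-variable, $\sig_i$ would fall at that step and rise nowhere on $C$, which
is impossible. So $X_i$ is a $\nu$-variable.

\step{The common prefix.}
Let $p$ be the longest common prefix of the annotations of the pairs in $C$. We
show that $p$ has a last name, and that this name is reset on $C$.

A step unfolding $X_i$ turns $u$ into $(u\res X_i)x$, where $x$ is not in $u$
and hence not in $p$. After that step the annotation therefore begins with $py$
for some name $y$ of index at most $i$. Go once round $C$ from there,
remembering that every annotation begins with $p$. There are three kinds of step
that can change the annotation.
\begin{itemize}
\item Unfolding $X_j$ keeps the prefix $py$, since $j\ge i$.
\item Thin keeps $py$, or replaces $y$ by a name of smaller key, whose index is
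again at most $i$.
\item Reset$_z$ keeps $py$, unless it cuts the annotation back to exactly $p$.
\end{itemize}
Suppose that the annotation is never cut back to $p$. Then there is always a
name after $p$. Its key never rises, and falls whenever the name is replaced.
Since $C$ is a cycle, the name is never replaced. But then $py$ is a common
prefix, contrary to the choice of $p$. So some Reset$_z$ cuts the annotation
back to $p$. This $z$ is the last name of $p$, and so it occurs at every node
visited by $C$.

\step{A successful repeat.}
Let this reset lead from $n$ to its child $n'$. To return to $n$, the cycle must
leave the subtree rooted at $n'$. It does so by a back edge from a repeat $e$ in
that subtree to a companion $c$ at or above $n$. The cycle also leads from $c$
to $e$. A subtree can be entered only at its root, so the cycle visits every
node on the tree path from $c$ to $e$. That path thus has $z$ in every sequent,
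and it includes the reset. So $e$ is successful, although all nodes of $G$ are
bad. This contradiction shows that $r^*\not\models\gamma$.
\end{proof}

\begin{proof}[Proof of soundness]
Suppose that $\gamma$ has a proof tree but fails at a state of some structure.
Take the signatures of false formulas in that structure from
Proposition~\ref{sig}. If $s$ falsifies $w\vdash\Gamma$ and $z$ is a name of
index $i$ in $w$, define the \emph{rank} of $z$ at $s$ to be
\begin{equation}
\label{rank}
\max\bigl\{\,\bigl(\sig_i(s,\phi),\ |u\res X_i|\bigr)\ \bigm|\
\phi^u\in\Gamma\mbox{ and $z$ occurs in $u$}\,\bigr\},
\end{equation}
where $|\cdot|$ is length. The set is finite, and it is nonempty by
Fact~\ref{names}.

\step{One rule.}
We claim that if $s$ falsifies the premise of a rule, then some state $t$
falsifies a conclusion in such a way that no name common to both sequents rises
in rank. Moreover, if the rule is Reset$_z$ then the rank of $z$ falls.

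For the modal rule let $t$ be the state that Proposition~\ref{sig} gives for the
box. Otherwise let $t=s$, and for $\wedge$ take the conjunct that the
proposition gives. Each $\psi^v$ in the conclusion is copied or produced from
some $\phi^u$ in the premise, and $t\not\models\psi$. Let $z$ be a name of index
$i$ that occurs in $v$ and in the premise. It is not fresh, so it occurs in $u$.
Compare the pairs that $\phi^u$ and $\psi^v$ contribute to~(\ref{rank}).
\begin{itemize}
\item If $\psi^v$ is not produced by unfolding, then
$\sig(t,\psi)\le\sig(s,\phi)$ and $v$ is a prefix of $u$.
\item If it is produced by unfolding $X_j$, then $j\ge i$ because $z$ survives.
When $j>i$, the first component does not rise and $v\res X_i=u\res X_i$. When
$j=i$, the first component falls.
\end{itemize}
In no case does the pair rise, so neither does the maximum. Under Reset$_z$,
every annotation containing $z$ loses a name of index $i$, while its formula and
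the state are unchanged. So every pair contributing to the rank of $z$ falls.
This proves the claim.

\step{One branch.}
For a sequent $w\vdash\Gamma$ and a state falsifying it, list the ranks of the
names in the order of $w$. The \emph{measure} of the sequent is the least such
list over all states that falsify it. It depends only on the sequent. Descend
the proof tree from the root, at each node applying the claim to a state that
attains the measure. Every sequent reached is falsified, so the branch cannot
end at an axiom. It ends at a successful repeat, with witnessing name $z$, say.

Between the companion and the repeat the position of $z$ never increases, and it
has the same value $k$ at both ends. So no name before $z$ is deleted, and all
sequents on this path have the same first $k$ names. At each step the claim
gives a state at which none of their $k$ ranks has risen, and passing to a state
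that attains the measure cannot raise this $k$-tuple lexicographically. Hence
the $k$-tuple with which the measure begins never rises along the path, and it
falls at Reset$_z$. But the companion and the repeat have the same sequent, and
so the same measure. This is a contradiction.
\end{proof}

\section{Conclusion}

We have proved the system with names sound and complete for closed guarded
formulas in positive normal form, using signatures and the fact that a quantity
which never rises on a cycle is constant there. The countermodel is finite, so
the two halves together also give the known result that such a formula, if it is
not valid, fails in a finite structure.

Guardedness was used once, to show that every cycle of the failed search meets a
modal node. The soundness argument uses neither guardedness nor the priority of
the structural rules. We have not addressed the question, raised in \cite{St13},
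of whether names lead to another completeness proof for Kozen's axiomatisation.

\end{document}
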